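# Weakly Acyclic Fuzzy Datalog$^\exists$ by Naive Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzinger, Sferrazza, Wałęga, and Gottlob state that entailment for weakly acyclic existential rules over arbitrary $t$-norms is PTIME-complete in data complexity, with operations on truth degrees at unit cost. Their proof develops fuzzy chases, orders them greedily, and compares them with classical chases. We give a short, self-contained proof without this machinery: Skolemise, and apply all rules in rounds. It covers arbitrary $t$-norms over witnessed models, in which the suprema interpreting existential heads are attained. It covers all models if the $t$-norms are left-continuous or the program has no existential variables. Some such proviso is necessary, although the original statement has none. Over all models, we exhibit a computable $t$-norm for which entailment is undecidable for a fixed weakly acyclic program with two rules.

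## 1 Introduction

Rule-based reasoning is often applied to facts that hold only to a degree, such as the outputs of a classifier. The language $t$-Datalog$^\exists$ of Lanzinger et al. [10] supports this by letting each existential rule combine the degrees of its body atoms with a $t$-norm of its own. Their main complexity result [10, Theorem 14] is that entailment for weakly acyclic programs remains PTIME-complete in data complexity.

To see the difficulty, consider the rules

$$
\mathit{Faulty}(x)\odot_{\mathsf{prod}}\mathit{Feeds}(x,y)\to\mathit{Faulty}(y),
\qquad
\mathit{Faulty}(x)\to\exists z\,\mathit{Ticket}(x,z),
$$

where $\odot_{\mathsf{prod}}$ is multiplication. Let $\mathit{Faulty}(a)$, $\mathit{Feeds}(a,b)$, $\mathit{Feeds}(b,c)$, and $\mathit{Feeds}(a,c)$ have degrees $0.9$, $1$, $0.8$, and $0.5$. We first derive $\mathit{Faulty}(c)$ with degree $0.45$ and later improve it to $0.72$, after which its consequences must be recomputed. Counting the derivable atoms thus does not by itself bound the running time.

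The solution in [10] is to prevent such repetitions. That paper defines fair fuzzy chases and proves that the finite ones yield universal models. It then shows that a *truth-greedy* chase updates no atom twice, simulates fuzzy chases by classical ones, and invokes the bound of Fagin et al. [5] on classical chases. We allow the repetitions. An update in round $k$ can be traced back through $k$ distinct atoms, so there are no more productive rounds than atoms.

The ingredients have close precedents. Ranks of positions come from Fagin et al. [5], and the use of Skolem terms for chase termination from Marnette [11]. For the Łukasiewicz $t$-norm, earlier work combined grounding with linear programming [9]. The truth-greedy order is akin to Knuth's generalisation of Dijkstra's algorithm [8].

The bound of one round per atom is a Bellman–Ford bound and is known in related settings. Burghardt [2, Corollary 6] proves it for weighted tree grammars, by characterising the iterates through derivation trees and then pumping. Abo Khamis et al. [1, Theorem 1.2] prove it for Datalog over a single 0-stable semiring. See also [4] for termination of fuzzy logic programs. We assume none of these results. Our argument for the bound is one paragraph long, and needs neither derivation trees, nor a priority order, nor an algebraic structure shared by the rules.

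One point of semantics needs care. In [10] an existential head is evaluated as a supremum, but the proof of Theorem 9 there picks a tuple that satisfies the head. Such a tuple need not exist. We show that this cannot be repaired for all models and all $t$-norms at once: read in that way, the theorem is false.

Our contributions are as follows.

- We prove PTIME-completeness at unit cost (Section 3) for arbitrary $t$-norms over witnessed models, and for left-continuous $t$-norms over all models. The latter case includes the minimum, product, and Łukasiewicz $t$-norms. The upper bound relies on no external result.
- We show (Section 4) that entailment over all models can be undecidable for a fixed weakly acyclic program if left-continuity is dropped.

## 2 Existential Rules over $t$-Norms

We recall the setting of [10].

**Interpretations and datasets.** Ground atoms take their arguments from two disjoint, countably infinite sets of *constants* and *nulls*. An *interpretation* maps ground atoms to $[0,1]$. A *dataset* $\mathcal D$ is an interpretation that is positive on only finitely many atoms, all null-free, called its *facts*.

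**$t$-norms.** A *$t$-norm* is a commutative, associative, monotone operation $\odot$ on $[0,1]$ with neutral element $1$. Since $a\odot b\le a\odot 1=a$, we have

$$a_1\odot\dots\odot a_\ell\le a_i\qquad\text{for every } i. \tag{1}$$

It is *left-continuous* if $a\odot b=\sup_{a'<a}a'\odot b$ for all $a>0$ and all $b$.

**Programs.** A *program* $\Pi$ is a finite set of constant-free rules $r$ of the form

$$R_1(\mathbf x_1)\odot_r\dots\odot_r R_\ell(\mathbf x_\ell)\to\exists\mathbf z\,S(\mathbf y,\mathbf z),$$

where $\odot_r$ is a $t$-norm. The *frontier* variables $\mathbf y$ occur in the body, and the *existential* variables $\mathbf z$ do not. A *grounding* $\rho$ maps the body variables to constants and nulls. The degree $\mathcal I(\beta)$ of a ground body $\beta$ is the $\odot_r$-product of the degrees of its atoms.

**Semantics.** An interpretation $\mathcal I\ge\mathcal D$ is a *model* of $\Pi$ and $\mathcal D$ if, for all rules $r$ and groundings $\rho$,

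$$\mathcal I(\rho(\mathrm{body}(r)))\le\sup\nolimits_{\mathbf b}\,\mathcal I(S(\rho(\mathbf y),\mathbf b)), \tag{2}$$

where $\mathbf b$ ranges over tuples of constants and nulls. This is the case $K=1$ of the $K$-satisfaction of [10], for which the theorem is stated. Adapting a notion of Hájek [6], we call a model *witnessed* if all suprema in (2) are attained.

**Weak acyclicity.** A *position* is a pair of a predicate of $\Pi$ and an argument index. For each rule, each frontier variable $y$, and each body position $q$ of $y$, draw an edge from $q$ to every head position of $y$. Also draw a *special* edge from $q$ to every head position of an existential variable. The program is *weakly acyclic* if no cycle contains a special edge [5]. In that case no walk repeats a special edge, so we can define $\mathrm{rank}(p)$ as the largest number of special edges on a walk ending in $p$.

**Reasoning and complexity.** Given $\mathcal D$, a null-free ground atom $G$, and $c\in[0,1]$, *entailment* asks whether $\mathcal I(G)\ge c$ in all models of $\Pi$ and $\mathcal D$. *Entailment over witnessed models* asks the same of the witnessed ones. In data complexity $\Pi$ is fixed, and completeness means membership for every program and hardness for some program. Following [10], we charge unit cost for storing degrees, comparing them, and applying $t$-norms.

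## 3 Reasoning in Rounds

Fix a weakly acyclic program $\Pi$ and a dataset $\mathcal D$. We replace $\Pi$ by polynomially many ground rules, iterate them, and check that the result decides entailment.

### 3.1 Skolem Instances

For each rule $r$ and each of its existential variables $z$, take a function symbol $f_{r,z}$ with one argument per frontier variable. Write $\mathbf f_r(\mathbf t)$ for the tuple of all $f_{r,z}(\mathbf t)$. *Terms* are built with these symbols from the constants of $\mathcal D$, and we identify the non-constant terms with distinct nulls. Constants and nullary symbols have *depth* $0$. Any other term has depth one more than its deepest argument.

An atom is *admissible* if it is a fact of $\mathcal D$, or if its predicate occurs in $\Pi$ and each position $p$ holds a term of depth at most $\mathrm{rank}(p)$. Let $N$ be the number of admissible atoms. An *instance* is an implication

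$$\rho(\mathrm{body}(r))\to S(\mathbf t,\mathbf f_r(\mathbf t)),\qquad \mathbf t=\rho(\mathbf y),$$

whose body atoms are all admissible.

**Lemma 1.** *The head of every instance is admissible. The admissible atoms and the instances can be listed in time polynomial in the size of $\mathcal D$.*

*Proof.* Let $p$ be a head position. If it holds a frontier variable $y$, an edge leads to $p$ from a body position $q$ of $y$, so $\mathrm{depth}(\rho(y))\le\mathrm{rank}(q)\le\mathrm{rank}(p)$. If it holds an existential variable, special edges give $\mathrm{depth}(\rho(y))<\mathrm{rank}(p)$ for every frontier variable $y$. The new term then has depth at most $\mathrm{rank}(p)$.

Ranks and arities depend only on $\Pi$. Hence every instance, and every admissible atom other than a fact, is a string of bounded length over the constants of $\mathcal D$ and a fixed set of other symbols. ∎

### 3.2 Convergence

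Let $\mathcal I_0=\mathcal D$, and in round $k\ge1$ apply all instances at once:

$$\mathcal I_k(A)=\max\bigl(\{\mathcal I_{k-1}(A)\}\cup\{\mathcal I_{k-1}(\beta)\mid \beta\to A\text{ is an instance}\}\bigr).$$

We say that $A$ *rises in round $k$* if $\mathcal I_k(A)>\mathcal I_{k-1}(A)$. By Lemma 1, only admissible atoms rise, and all other atoms keep degree $0$. The next lemma is the core of the proof.

**Lemma 2.** $\mathcal I_{N+1}=\mathcal I_N$.

*Proof.* Suppose that $A$ rises in round $k\ge2$, and take an instance $\beta\to A$ with $\mathcal I_k(A)=\mathcal I_{k-1}(\beta)$. Since $\mathcal I_{k-2}(\beta)\le\mathcal I_{k-1}(A)<\mathcal I_{k-1}(\beta)$, some atom $B$ of $\beta$ rose in round $k-1$. By (1), $\mathcal I_{k-1}(B)\ge\mathcal I_k(A)$. Repeating this step gives atoms $A_1,\dots,A_k=A$ such that $A_i$ rises in round $i$ and

$$\mathcal I_1(A_1)\ge\mathcal I_2(A_2)\ge\dots\ge\mathcal I_k(A_k).$$

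These atoms are distinct, because $i<j$ implies $\mathcal I_i(A_j)<\mathcal I_j(A_j)\le\mathcal I_i(A_i)$. Hence an atom can rise in round $k$ only if $k\le N$. ∎

**Example 3.** In the example of Section 1, the atom $\mathit{Ticket}(c,f(c))$ rises in rounds 2 and 3. The second rise is traced back along $\mathit{Faulty}(b)$, $\mathit{Faulty}(c)$, $\mathit{Ticket}(c,f(c))$, which reach degrees $0.9$, $0.72$, $0.72$ in rounds 1, 2, 3.

### 3.3 Entailment

It remains to show that $\mathcal I_N$ is a model, and that it is least on null-free atoms.

**Lemma 4.** *$\mathcal I_N$ is a witnessed model of $\Pi$ and $\mathcal D$.*

*Proof.* Clearly $\mathcal I_N\ge\mathcal D$. A ground body with an inadmissible atom has degree $0$, by (1). Any other ground body $\beta$ belongs to an instance $\beta\to H$ of its rule, and $\mathcal I_N(\beta)\le\mathcal I_{N+1}(H)=\mathcal I_N(H)$ by Lemma 2. Thus (2) holds. All suprema are attained, since $\mathcal I_N$ takes finitely many values. ∎

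**Lemma 5.** *Let $\mathcal J$ be a model of $\Pi$ and $\mathcal D$. If (a) $\mathcal J$ is witnessed, or (b) all $t$-norms of $\Pi$ are left-continuous, then $\mathcal I_N(G)\le\mathcal J(G)$ for every null-free ground atom $G$.*

*Proof.* We may assume that $G$ is admissible. Call an assignment $\mathcal L$ of degrees to admissible atoms a *solution* if $\mathcal L\ge\mathcal D$ and $\mathcal L(\beta)\le\mathcal L(H)$ for all instances $\beta\to H$. By monotonicity and induction on $k$, every solution satisfies $\mathcal I_k\le\mathcal L$. So it suffices to find a solution that agrees with $\mathcal J$ on null-free atoms.

(a) Define a map $h$ on terms by recursion. It fixes constants, and it sends $\mathbf f_r(\mathbf t)$ to a tuple $\mathbf b$ that maximises $\mathcal J(S(h(\mathbf t),\mathbf b))$, where $S$ is the head predicate of $r$. Then (2) gives $\mathcal J(h(\beta))\le\mathcal J(h(H))$ for every instance $\beta\to H$. Hence $\mathcal L=\mathcal J\circ h$ is as required.

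(b) Define $h_n$ in the same way, but choose $\mathbf b$ within $1/n$ of the supremum, and put $\mathcal L(A)=\liminf_n\mathcal J(h_n(A))$. This agrees with $\mathcal J$ on null-free atoms. An instance $\beta\to H$ with body atoms $B_1,\dots,B_\ell$ satisfies $\mathcal J(h_n(\beta))\le\mathcal J(h_n(H))+1/n$. By monotonicity, for every $\delta>0$,

$$\max\{0,\mathcal L(B_1)-\delta\}\odot_r\dots\odot_r\max\{0,\mathcal L(B_\ell)-\delta\}\le\mathcal L(H).$$

Monotonicity also lets us send $\delta$ to $0$ in one argument at a time, and left-continuity yields $\mathcal L(\beta)\le\mathcal L(H)$. ∎

The complexity result now follows.

**Theorem 6.** *With operations on degrees at unit cost, entailment for weakly acyclic $t$-Datalog$^\exists$ programs is PTIME-complete in data complexity*

- *(a) over witnessed models, for arbitrary $t$-norms, and*
- *(b) over all models, for left-continuous $t$-norms.*

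*Proof.* By Lemmas 4 and 5, in both cases the answer is positive exactly when $\mathcal I_N(G)\ge c$. Computing $\mathcal I_N$ takes $N$ passes over the instances, which is polynomial by Lemma 1.

For hardness we use the path system problem, which is PTIME-complete under logarithmic-space reductions [3]. Its input is a finite set $P$, a finite ternary relation $E$, and an element $g$. It asks whether $g$ lies in the least superset of $P$ that contains $z$ whenever it contains $x$ and $y$ and $E(x,y,z)$ holds. Give the facts of $P$ and $E$ degree $1$ and take the rule

$$P(x)\odot P(y)\odot E(x,y,z)\to P(z),$$

for any $t$-norm $\odot$. On $\{0,1\}$ this $t$-norm is conjunction, so the rounds compute exactly that superset. Thus $g$ belongs to it if and only if $\mathcal I_N(P(g))\ge1$. ∎

A program without existential variables is weakly acyclic, and all its models are witnessed. As the hard program is of this kind, we also recover [10, Corollary 15].

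**Corollary 7.** *At unit cost, entailment over all models for programs with arbitrary $t$-norms and no existential variables is PTIME-complete in data complexity.*

## 4 Dropping Witnesses and Continuity

Theorem 6 leaves out entailment over all models when a $t$-norm is not left-continuous. In that case no algorithm need exist. Our $t$-norm is built in a standard way, by prescribing an operation on $[0,1)$ and adjoining $1$ as the neutral element (see [7]).

**Theorem 8.** *There is a $t$-norm $\odot$, computable and rational-valued on rational arguments, such that entailment over all models is undecidable for the weakly acyclic program*

$$A\to\exists z\,R(z),\qquad R(z)\odot B\to G.$$

*This holds even for datasets with two facts, with rational degrees and threshold.*

*Proof.* The program has no frontier variables, so it is weakly acyclic. Let $\mathcal D(A)=1$ and $\mathcal D(B)=b$. For any $t$-norm, the least degree of $G$ in a model is

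$$s(b)=\sup\nolimits_{a<1}\,a\odot b.$$

Indeed, for each $a<1$ every model has an $R$-atom of degree at least $a$, so it gives $G$ degree at least $s(b)$. Conversely, we obtain a model by extending $\mathcal D$ with $G\mapsto s(b)$ and $R(u_i)\mapsto1-1/i$, for distinct nulls $u_1,u_2,\dots$.

Let $\chi(m,t)$ be $1$ if the $m$th Turing machine halts on empty input within $t$ steps, and $0$ otherwise. Put $\nu(a)=\lfloor1/(1-a)\rfloor$, so that $\nu(a)\ge2$ for $\frac12<a<1$. For $a\le b$ define

$$
a\odot b=b\odot a=
\begin{cases}
a, & \text{if } b=1,\\[2pt]
\dfrac12-\dfrac1{\nu(a)+\chi(\nu(a),\nu(b))}, & \text{if } \frac12<a\le b<1,\\[8pt]
0, & \text{otherwise.}
\end{cases}
$$

This operation is commutative, has neutral element $1$, and is computable on rationals. It is monotone, because $m+\chi(m,t)$ is non-decreasing in both $m$ and $t$, and the middle case has values in $[0,\frac12)$. Associativity is immediate if one of the three arguments is $1$. Otherwise the inner product is below $\frac12$, so both bracketings give $0$.

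For $e\ge3$ let $b=1-1/e$, so that $\nu(b)=e$. As $a$ tends to $1$, $\nu(a)$ tends to infinity. Hence $s(b)=\frac12-\frac1{e+1}$ if the $e$th machine halts, and $s(b)=\frac12-\frac1e$ otherwise. Entailment of $G$ with threshold $\frac12-\frac1{e+1}$ is therefore equivalent to halting. ∎

The unit-cost convention does not avoid this. On these inputs, a Turing machine can carry out every comparison and every application of $\odot$.

## 5 Discussion and Future Work

**Summary.** Weak acyclicity bounds the depth of Skolem terms, and inequality (1) bounds the number of rounds by the number of atoms. Naive iteration therefore decides entailment in polynomial time at unit cost, over witnessed models or for left-continuous $t$-norms. With neither assumption, entailment can be undecidable.

**Discussion.** The upper bound uses only that the degree of a body is monotone, is bounded by the degrees of its atoms, and, in case (b), is left-continuous. It therefore also holds for bodies that mix several $t$-norms under a fixed bracketing. It holds for $K$-satisfaction with any fixed $K$ too, since this replaces a body degree $d$ by $\max\{0,d+K-1\}$.

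The witness condition can be weakened to exactly the property invoked in the proof of [10, Theorem 9]: for each rule and grounding, some tuple makes the head at least as true as the body. To see this, put $H=S(\mathbf t,\mathbf f_r(\mathbf t))$ in Lemma 5(a), and choose $\mathbf b$ so that $\mathcal J(S(h(\mathbf t),\mathbf b))$ reaches as many of the numbers $\mathcal I_0(H),\dots,\mathcal I_N(H)$ as possible. Then $\mathcal I_k\le\mathcal J\circ h$ for all $k\le N$, by induction. Indeed, if $\mathcal I_k(H)=\mathcal I_{k-1}(\beta)$ for an instance $\beta\to H$, then $\mathcal I_k(H)\le\mathcal J(h(\beta))$. So some tuple reaches $\mathcal I_k(H)$, and hence the chosen one does.

**Future work.** Weak acyclicity enters only through Lemma 1. For guarded and warded programs, left open in [10], Skolem terms can have unbounded depth. It would be interesting to know whether the argument of Lemma 2 can be run on finitely many types of atoms instead.
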